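# Scalar Schedules Can Steer Conditional Flow Matching to Any Transport Map

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional flow matching (CFM) model is specified by a coupling of source and target samples and by a scalar schedule that mixes them with noise. For an independent Gaussian source, the schedule is known to have no effect on the source-to-target map. We ask how much it matters for a general source, and find that it typically controls the entire map. In dimension $d\ge2$, under an explicit condition on moments of order at most three, every transport between the endpoint distributions is an $L^2$ limit of CFM flow maps. The coupling and noise level stay fixed, and the two scalar interpolation weights change by arbitrarily small amounts. The condition holds for almost every pair of datasets of size $n\ge d+12$ under the independent, optimal transport (OT), and entropic couplings. Thus independent pairing can approximate the OT map, and OT pairing can approximate any other map. We also prove that isotropic Gaussians are the only sources for which the schedule is irrelevant under independent pairing.

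## 1 Introduction

Flow matching trains an ordinary differential equation (ODE) by regression on the velocities of simple conditional paths (Lipman et al., 2023; Albergo & Vanden-Eijnden, 2023). Tong et al. (2024) extended it to a family of models indexed by a coupling $\pi(x_0,x_1)$, a conditional mean $\alpha_tx_0+\beta_tx_1$, and a noise level $\sigma_t$. Their algorithms I-CFM, OT-CFM, and SB-CFM use the independent, optimal, and entropic couplings. All three allow an arbitrary source. This permits applications such as unpaired translation, where it matters which output is assigned to which input.

It is natural to suppose that the coupling selects this assignment, while the schedule $(\alpha_t,\beta_t,\sigma_t)$ selects only the route. That is correct for an independent standard Gaussian source (Shaul et al., 2024). A model with both a general source and added noise, however, has an extra degree of freedom. We therefore ask: **with the coupling fixed, which maps can the schedule produce?**

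Our **first main result** is that, for generic data, it can approximate all of them. Our **second main result** is that schedule invariance characterizes the Gaussian source. Specifically:

1. We compute the variation of the flow map with the schedule. It is governed by the antisymmetric part of a posterior cross-covariance (§3.1).
2. We show that for every source other than an isotropic Gaussian, changing $\sigma_t$ alone changes the I-CFM map to a generic target (§3.2).
3. We give a moment criterion under which small perturbations of any schedule approximate every transport map and realize every finite pairing exactly (§3.3).
4. We verify the criterion for almost every dataset under all three couplings (§3.4), and show that the schedules must oscillate if the signal-to-noise ratio is bounded (§3.5).

**Table 1:** Flow maps obtained by varying a scalar schedule with fixed endpoints, for $d\ge2$.

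| Data | Coupling | Maps obtained |
|---|---|---|
| Isotropic Gaussian source | Independent | One (known) |
| Any other source, generic target covariance | Independent | More than one |
| Almost all datasets of sizes $\ge d+2$ | Independent or entropic | Dense in all transports |
| Almost all datasets of equal size $\ge d+12$ | Exact OT | Dense in all transports |

## 2 Background: Flow maps and schedules

Throughout, $d\ge2$ and $\gamma$ is the standard Gaussian on $\mathbb R^d$. The pair $(x_0,x_1)$ has law $\pi$ with marginals $q_0,q_1$. We assume $\mathbb E\,e^{c(|x_0|^2+|x_1|^2)}<\infty$ for some $c>0$, which covers Gaussians and all finite datasets.

### 2.1 Conditional flow matching

A *schedule* is a triple $s=(\alpha,\beta,\sigma)$ of smooth real functions on $[0,1]$ with $\sigma_t>0$. Given an independent $\xi\sim\gamma$, let $p_t$ be the law of
$$X_t=\alpha_tx_0+\beta_tx_1+\sigma_t\xi .$$
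The CFM objective is minimized by $u_t(x)=\mathbb E[\dot X_t\mid X_t=x]$. We write $\Phi_s$ for the time-one map of $\dot x=u_t(x)$, which pushes $p_0$ to $p_1$.

I-CFM and OT-CFM use the schedule $(1-t,t,\sigma)$, whose endpoint laws are $q_i*\mathcal N(0,\sigma^2I)$. The noise in SB-CFM vanishes at the endpoints, so our statements apply to it on any interval $[\eta,1-\eta]$.

### 2.2 Schedules as plane curves

For $\theta=(a,b)\in\mathbb R^2$, let $p_\theta$ be the density of $W=ax_0+bx_1+\xi$, and set
$$m_i(\theta,w)=\mathbb E[x_i\mid W=w].$$
A schedule defines the curve $\theta_t=(\alpha_t/\sigma_t,\beta_t/\sigma_t)$. In the variable $w=x/\sigma_t$, its ODE becomes
$$\dot w=\dot a\,m_0(\theta,w)+\dot b\,m_1(\theta,w).\tag{1}$$
This separation of the learned fields from the curve follows Albergo et al. (2024).

The fields $m_i$ are real-analytic in $(\theta,w)$ and grow at most linearly in $w$ (§A.1). Solving (1) along a piecewise smooth curve $c$ therefore gives a diffeomorphism $P_c$ that pushes $p_{c(0)}$ to $p_{c(1)}$. Reparametrizing $c$ does not change $P_c$, and reversing $c$ inverts it. For the curve of a schedule, $\Phi_s(x)=\sigma_1P_c(x/\sigma_0)$.

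## 3 Steering the flow map: Transports from scalar schedules

Proofs are deferred to Appendix A.

### 3.1 The curvature of conditional flow matching

Let $D_a=\partial_a+m_0\cdot\nabla$ and $D_b=\partial_b+m_1\cdot\nabla$. Their commutator is the *curvature* field $\Omega_\theta=D_am_1-D_bm_0$. For a matrix field, write $(\operatorname{div}A)_i=\sum_j\partial_jA_{ij}$. For a diffeomorphism $P$, write $P^*V=(DP)^{-1}\,V\circ P$.

**Proposition 3.1.** *Let $A_\theta(w)=\operatorname{Cov}(x_1,x_0\mid W=w)-\operatorname{Cov}(x_0,x_1\mid W=w)$. Then*
$$\Omega_\theta=-p_\theta^{-1}\operatorname{div}(p_\theta A_\theta).\tag{2}$$
*Let $\theta^\eta_t$ be a smooth family of curves with a common initial point, and let $P_t$ solve (1) up to time $t$. Then*
$$\partial_\eta P_1-(\partial_\eta a_1\,m_0+\partial_\eta b_1\,m_1)(\theta_1,P_1)=DP_1\int_0^1(\partial_\eta a_t\,\dot b_t-\partial_\eta b_t\,\dot a_t)\,P_t^*\Omega_{\theta_t}\,dt.\tag{3}$$

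When both endpoints are fixed, the left side of (3) is just $\partial_\eta P_1$. The map thus changes by the curvature accumulated over the area that the curve sweeps out.

### 3.2 Only Gaussian sources are schedule-invariant

**Theorem 3.2.** *Let $\pi=q_0\otimes q_1$ and fix $\sigma>0$.*

1. *If $q_0=\mathcal N(\mu,\tau I)$ with $\tau\ge0$, then $\Phi_s$ depends only on the endpoint values of $s$.*
2. *For any other $q_0$, there is a proper linear subspace $\mathcal S$ of the symmetric matrices with the following property. If $\operatorname{Cov}(q_1)\notin\mathcal S$, there are two schedules of the form $(1-t,t,\sigma_t)$, with $\sigma_0=\sigma_1=\sigma$, that give different maps.*

The first part is essentially the known invariance. The second is its converse.

### 3.3 A moment criterion for reaching every map

For an antisymmetric matrix field $A$, define
$$\delta A=Aw-\operatorname{div}A .$$
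This vector field preserves $\gamma$. Let $\mathfrak L$ be the space of all $\delta A$ with $A$ polynomial, and $\mathfrak L_2$ the finite-dimensional subspace with $A$ linear in $w$. We identify a constant antisymmetric matrix $R$ with the field $\delta R=Rw$.

Center $x_0$ and $x_1$, and put $\omega=x_1x_0^\top-x_0x_1^\top$. The *moment triple* of $\pi$ is
$$R=\mathbb E\,\omega,\qquad Q=\delta\,\mathbb E[(w\cdot x_0)\,\omega],\qquad Q'=\delta\,\mathbb E[(w\cdot x_1)\,\omega].\tag{4}$$
For an independent coupling these expressions vanish, and we define its triple instead by the matrix commutators
$$R=[\Sigma_0,\Sigma_1],\qquad Q=\delta[\kappa_0(w),\Sigma_1],\qquad Q'=\delta[\Sigma_0,\kappa_1(w)],\tag{5}$$
where $\Sigma_i=\mathbb E[x_ix_i^\top]$ and $\kappa_i(w)=\mathbb E[(w\cdot x_i)x_ix_i^\top]$.

The Lie bracket $\operatorname{ad}_R=[R,\cdot]$ of vector fields preserves $\mathfrak L_2$. Let $N_d$ be the largest number of distinct eigenvalues it has there, over all antisymmetric $R$. A triple is **nondegenerate** if:

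- **(N1)** the fields $\operatorname{ad}_R^kQ$, $k\ge0$, span a space of dimension $N_d$;
- **(N2)** the images of $Q$ and $Q'$ under the rotations of $\operatorname{range}(R)$ span $\mathfrak L_2$.

Both are finite rank conditions. When $d=2$ we have $\dim\mathfrak L_2=N_2=2$, and they reduce to $R\ne0$ and $Q\ne0$.

An *$\varepsilon$-perturbation* of $s$ is a schedule $\tilde s=(\tilde\alpha,\tilde\beta,\sigma)$ with the same noise level such that $|\tilde\alpha-\alpha|,|\tilde\beta-\beta|<\varepsilon$ everywhere, and $\tilde s=s$ outside a closed subinterval of $(0,1)$ of length less than $\varepsilon$.

**Theorem 3.3.** *Suppose the moment triple of $\pi$ is nondegenerate. Fix any schedule $s$ and any $\varepsilon>0$.*

1. *For every measurable $T$ with $T_\#p_0=p_1$, some $\varepsilon$-perturbation $\tilde s$ satisfies*
$$\|\Phi_{\tilde s}-T\|_{L^2(p_0)}<\varepsilon.$$
2. *For any distinct points $x^1,\dots,x^N$ and any distinct points $y^1,\dots,y^N$, some $\varepsilon$-perturbation satisfies $\Phi_{\tilde s}(x^k)=y^k$ for all $k$.*

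The perturbed model has exactly the same endpoint laws. Its intermediate marginals are within $O(\varepsilon)$ of the original ones in 2-Wasserstein distance.

The proof inserts small loops into the curve $\theta_t$. By analyticity, these loops can reproduce the curvature anywhere in the plane, including at $\theta=0$. There $p_\theta=\gamma$, and the first Taylor coefficients of the curvature are $R,Q,Q'$. The main step shows that these three fields generate all of $\mathfrak L$ under brackets and limits.

### 3.4 Independent, entropic, and optimal couplings

**Theorem 3.4.** *Let $q_0,q_1$ be uniform on datasets of $n_0,n_1$ points in $\mathbb R^d$. The moment triple is nondegenerate for Lebesgue-almost every pair of datasets in each of these cases:*

1. *$\pi$ is the independent coupling and $n_0,n_1\ge d+2$;*
2. *$\pi$ is the quadratic entropic OT plan, with any fixed regularization, and $n_0,n_1\ge d+2$;*
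3. *$\pi$ is the quadratic OT plan and $n_0=n_1\ge d+12$.*

Theorem 3.3 therefore applies almost surely to independent samples from any two densities. In particular, I-CFM with constant noise and nearly linear weights can approximate the OT map between $p_0$ and $p_1$ to any accuracy.

### 3.5 Oscillation is necessary

**Proposition 3.5.** *Let $\pi$ have compact support, and fix $L$ and the endpoint values of the schedule. Consider the schedules with $\theta_t=r_t(\cos\varphi_t,\sin\varphi_t)$, $0<r_t\le L$, and $\int_0^1|\dot\varphi_t|\,dt\le L$. Their flow maps form a relatively compact subset of $L^2(p_0)$, which is not dense among transport maps.*

In particular, monotone weights in $[0,1]$ with a fixed positive noise floor cannot approximate every map.

## 4 Related work

**Schedule dependence.** Building on Kingma et al. (2021) and Karras et al. (2022), Shaul et al. (2024) proved that all Gaussian-source schedules give the same noise-to-data map. The closest work to ours is Albergo et al. (2024). They let a curve in a simplex of weights drive the ODE, and observed experimentally that different curves produce different samples. They also optimized the curve to lower the path energy, noting that this does not suffice for dynamic OT. Theorem 3.3 determines which endpoint maps such curves can approximate. Téllez et al. (2026) study multi-parameter flows designed to be path-independent.

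**Optimal transport from flow matching.** The Gaussian-source map and rectified flows need not be optimal (Lavenant & Santambrogio, 2022; Hertrich et al., 2025). Established routes to OT change the coupling (Tong et al., 2024) or optimize over nonlinear interpolants (Albergo & Vanden-Eijnden, 2023). We vary only two scalar functions of time.

**Geometric control.** The passage from loops to curvature is the idea behind the theorem of Ambrose & Singer (1953). Approximating diffeomorphisms through Lie brackets is an established method (Agrachev & Caponigro, 2009; Agrachev & Sarychev, 2019), recently applied to volume-preserving systems (Agrachev & Kazandjian, 2026) and to specially constructed pairs of fields (Jiang & Chen, 2026). Our fields are dictated by the data, and the work lies in identifying what they generate. Our last approximation step follows Brenier & Gangbo (2003).

## 5 Examples

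**Three points to two points.** Let $q_0$ be uniform on $\{(1,0),(0,1),(-1,-1)\}$, let $q_1$ be uniform on $\{(\pm1,0)\}$, and couple them independently. Then $\Sigma_1=\operatorname{diag}(1,0)$. The off-diagonal entries of $\Sigma_0$ and $\kappa_0(w)$ are $1/3$ and $-(w_1+w_2)/3$. Hence $R\neq0$ and $Q\ne0$, and scalar schedules approximate every transport between the two resulting Gaussian mixtures.

**Degenerate data.** Some hypothesis is needed in Theorem 3.3. If $\pi$ is jointly Gaussian, every $\Phi_s$ is affine. If $\pi$ is invariant under an orthogonal map applied to both samples, every $\Phi_s$ commutes with that map. In dimension one, every $\Phi_s$ is the increasing rearrangement.

## 6 Conclusion

For generic data, the coupling in CFM places no restriction on the maps that can be approximated. Conclusions about the learned correspondence must therefore use the schedule as well, and they are not stable under uniformly small changes to it.

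Our results concern exact vector fields. We do not bound the number of oscillations or the path energy, so we obtain neither an efficient OT solver nor a solution of dynamic OT. The moment criterion is only a sufficient condition. It can be tested on a minibatch coupling, but Theorem 3.4 does not cover minibatch couplings.

## References

- Agrachev, A. & Caponigro, M. (2009). Controllability on the group of diffeomorphisms. *Ann. Inst. H. Poincaré C* 26.
- Agrachev, A. & Kazandjian, B. (2026). Approximate controllability on the group of volume-preserving diffeomorphisms. arXiv:2601.16939.
- Agrachev, A. & Sachkov, Y. (2004). *Control Theory from the Geometric Viewpoint*. Springer.
- Agrachev, A. & Sarychev, A. (2019). Control in the spaces of ensembles of points. arXiv:1907.00905.
- Albergo, M., Boffi, N., Lindsey, M. & Vanden-Eijnden, E. (2024). Multimarginal generative modeling with stochastic interpolants. *ICLR*. arXiv:2310.03695.
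- Albergo, M. & Vanden-Eijnden, E. (2023). Building normalizing flows with stochastic interpolants. *ICLR*.
- Ambrose, W. & Singer, I. (1953). A theorem on holonomy. *Trans. AMS* 75.
- Brenier, Y. & Gangbo, W. (2003). $L^p$ approximation of maps by diffeomorphisms. *Calc. Var. PDE* 16.
- Fulton, W. & Harris, J. (1991). *Representation Theory*. Springer.
- Hertrich, J., Chambolle, A. & Delon, J. (2025). On the relation between rectified flows and optimal transport. *NeurIPS*.
- Jiang, Y. & Chen, X. (2026). Algebraic vector fields on compact homogeneous spaces are 2-generated. arXiv:2611.22265.
- Karras, T. et al. (2022). Elucidating the design space of diffusion-based generative models. *NeurIPS*.
- Kingma, D. et al. (2021). Variational diffusion models. *NeurIPS*.
- Lavenant, H. & Santambrogio, F. (2022). The flow map of the Fokker–Planck equation does not provide optimal transport. *Appl. Math. Lett.* 133.
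- Lipman, Y. et al. (2023). Flow matching for generative modeling. *ICLR*.
- Shaul, N. et al. (2024). Bespoke solvers for generative flow models. *ICLR*. arXiv:2310.19075.
- Téllez, F. et al. (2026). Path-independent flow matching for multi-parameter generative dynamics. arXiv:2605.13487.
- Tong, A. et al. (2024). Improving and generalizing flow-based generative models with minibatch optimal transport. *TMLR*. arXiv:2302.00482.

## A Proofs of theorems

Centering $x_0,x_1$ conjugates (1) by the translations $w\mapsto w-a\mathbb Ex_0-b\mathbb Ex_1$. We therefore assume that both are centered.

### A.1 Regularity and curvature

Write $M=ax_0+bx_1$ and $Z=(x_0,x_1)$. For complex $(\theta,w)$,
$$\big|e^{-\frac12\sum_j(w_j-M_j)^2}\big|\le e^{|\operatorname{Im}w|^2+|\operatorname{Im}\theta|^2|Z|^2}.$$
For small $\operatorname{Im}\theta$, this is integrable against any polynomial in $Z$. Hence $p_\theta(w)$ and all posterior moments are real-analytic. Two applications of Jensen's inequality give
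$$e^{c\,\mathbb E[|Z|^2\mid W=w]}\le\frac{\mathbb E\,e^{c|Z|^2}}{\mathbb E\,e^{-|w-M|^2/2}}\le C e^{\mathbb E|w-M|^2/2}.$$
Thus $|m_i|\le C(1+|w|)$, locally uniformly in $\theta$.

**Proof of Proposition 3.1.** Condition all expectations on $W=w$, and write $\tilde x_i=x_i-m_i$ and $\xi=w-M$. Differentiating the posterior weight $e^{-|\xi|^2/2}$ gives
$$\partial_am_1=\mathbb E[\tilde x_1(\xi\cdot x_0)],\qquad (m_0\cdot\nabla)m_1=-\mathbb E[\tilde x_1(\xi\cdot m_0)].$$
Adding these and subtracting the symmetric expression, we obtain
$$\Omega=\mathbb E[(\tilde x_1\tilde x_0^\top-\tilde x_0\tilde x_1^\top)\xi].$$
On the other hand, $p_\theta A_\theta=\int(\tilde x_1\tilde x_0^\top-\tilde x_0\tilde x_1^\top)\gamma(w-M)\,d\pi$. In its divergence, derivatives of $\tilde x_i$ contribute nothing because the other factor is centered. The derivative of $\gamma$ contributes $-\xi$. This proves (2).

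For (3), let $e_t$ be its left side at time $t$. Differentiating (1) in $\eta$ gives
$$\dot e_t=(\dot a\,Dm_0+\dot b\,Dm_1)e_t+(\partial_\eta a\,\dot b-\partial_\eta b\,\dot a)\,\Omega_{\theta_t}(P_t),\qquad e_0=0.$$
Since $DP_t$ solves the homogeneous equation, variation of constants gives (3). ∎

**Lemma A.1.** *With the triple (4), $\Omega_\theta=R+aQ+bQ'+O(|\theta|^2)$. For an independent coupling with the triple (5), $\Omega_\theta=ab(R+aQ+bQ')+O(|\theta|^4)$.*

*Proof.* All expansions are analytic, so they may be differentiated in $w$. We have $\nabla\log p_\theta=-w+am_0+bm_1=-w+O(|\theta|^2)$. By (2), $\Omega_\theta=\delta A_\theta+A_\theta\,O(|\theta|^2)$.

The posterior has density $1+w\cdot M+O(|\theta|^2)$ relative to $\pi$. Hence $A_\theta=\mathbb E\,\omega+\mathbb E[(w\cdot M)\omega]+O(|\theta|^2)$, proving the first claim.

In the independent case, let $C_0=\operatorname{Cov}(x_0\mid ax_0+\xi=w)$ and $C_1=\operatorname{Cov}(x_1\mid bx_1+\xi=w)$. The joint posterior is the product of these two posteriors, tilted by $e^{\lambda x_0\cdot x_1}$ with $\lambda=-ab$. At $\lambda=0$, the cross-covariance $\operatorname{Cov}(x_1,x_0)$ vanishes and has $\lambda$-derivative $C_1C_0$. Thus, locally uniformly as $ab\to0$,
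$$A_\theta=ab\,[C_0,C_1]+O(a^2b^2).\tag{6}$$
Substitute $C_0=\Sigma_0+a\kappa_0(w)+O(a^2)$ and the analogous expansion of $C_1$. ∎

### A.2 Proof of Theorem 3.2

If $q_0$ is isotropic Gaussian, then $\mathbb E[x_0\mid x_1,W]$ is a scalar multiple of $W-bx_1$. So $\operatorname{Cov}(x_1,x_0\mid W)$ is symmetric and $\Omega=0$. Apply (3) to the straight homotopy between two curves with the same endpoints.

For the converse, put $p=q_0*\gamma$ and $H=\nabla^2\log p$. At $a=1$ we have $C_0=I+H$. Define
$$\mathcal S=\{\Sigma\text{ symmetric}:\operatorname{div}(p\,[H,\Sigma])\equiv0\}.$$

Suppose $\mathcal S$ contains all symmetric matrices. Taking $\Sigma=ee^\top$ and the component along $u\perp e$ gives $\partial_e(p\,u^\top He)=0$. The function $pH=p(C_0-I)$ is integrable, so $u^\top He=0$. Hence $H=h(w)I$. For $j\ne i$ we have $\partial_ih=\partial_iH_{jj}=\partial_jH_{ij}=0$. Therefore $p$ is isotropic Gaussian, and characteristic functions show that $q_0$ is too. For every other source, $\mathcal S$ is proper.

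Now let $\Sigma_1\notin\mathcal S$. By (2) and (6), $\partial_b\Omega\not\equiv0$ at $\theta=(1,0)$. By analyticity, $\Omega_{\theta_*}\not\equiv0$ for some $\theta_*$ in the open positive quadrant. Choose $\sigma_t$, with the given endpoint values, so that $(1-t,t)/\sigma_t$ passes through $\theta_*$ at a time $t_*\in(0,1)$. Perturb $1/\sigma_t$ by $\eta\psi(t)$. Then (3) reads
$$\partial_\eta P_1=DP_1\int_0^1\frac{\psi(t)}{\sigma_t}P_t^*\Omega_{\theta_t}\,dt,$$
which is nonzero for a sufficiently narrow nonnegative bump $\psi$ at $t_*$. ∎

### A.3 The algebra generated by a moment triple

Call a Lie algebra of smooth vector fields on $\mathbb R^d$ *closed* if it contains every smooth locally uniform limit of its elements.

**Proposition A.2.** *A closed Lie algebra $\mathfrak K$ containing a nondegenerate triple contains $\mathfrak L$.*

We complexify all spaces and regard vector fields as derivations. The space $\mathfrak L_2$ is spanned by the fields
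$$\langle l;u,v\rangle=\delta\big((l\cdot w)(vu^\top-uv^\top)\big),\qquad l,u,v\in\mathbb C^d .$$
The resulting map $\mathbb C^d\otimes\Lambda^2\mathbb C^d\to\mathfrak L_2$ commutes with rotations. Its kernel is $\Lambda^3\mathbb C^d$: the quadratic part $A(w)w$ vanishes exactly for alternating tensors, and these also have $\operatorname{div}A=0$. Thus $\mathfrak L_2$ is isomorphic to the space of tensors in $\mathbb C^d\otimes\Lambda^2\mathbb C^d$ with zero cyclic sum.

Put $m=\lfloor d/2\rfloor$. Choose orthonormal coordinates in which
$$R=i\sum_{j=1}^m\nu_jJ_j,\qquad J_j=z_j\partial_{z_j}-\bar z_j\partial_{\bar z_j},\qquad z_j=(w_{2j-1}+iw_{2j})/\sqrt2 .$$
A field has *weight* $k\in\mathbb Z^m$ if $[J_j,V]=k_jV$ for all $j$. On that weight space, $\operatorname{ad}_R$ acts by $ik\cdot\nu$. Hence $N_d$ is the number of weights of $\mathfrak L_2$.

Condition (N1) says that the numbers $k\cdot\nu$ are distinct and that $Q$ has a nonzero component of every weight. Since $\pm e_j$ are weights, it forces $\operatorname{range}(R)=\mathbb R^{2m}$.

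**Proof of Proposition A.2.**

*Step 1: $\mathfrak{so}(2m)\subset\mathfrak K$.* For $m=1$ this algebra is spanned by $R$, so let $m\ge2$. Fix two of the planes and relabel them so that $z=z_1$ and $y=z_2$. Set
$$\rho=|z|^2+|y|^2,\qquad E=z\partial_{\bar y}-y\partial_{\bar z},\qquad F=z\partial_y-\bar y\partial_{\bar z}.$$
The weight spaces $\pm2e_1\pm e_2$ and $\pm e_1\pm2e_2$ of $\mathfrak L_2$ are one-dimensional. They are spanned by $zE,\ yE,\ zF,\ \bar yF$ and their conjugates. By (N1), polynomials in $\operatorname{ad}_R$ applied to $Q$ produce all eight fields, so they lie in $\mathfrak K$. Up to signs, this list is invariant under $y\leftrightarrow\bar y$ and under $z\leftrightarrow y$.

Evaluating on $z,y,\bar z,\bar y$ gives
$$[zE,\bar z\bar E]=(|y|^2-|z|^2)J_1-2|z|^2J_2 .$$
The first symmetry changes the sign of $J_2$, so both terms on the right lie in $\mathfrak K$. The second symmetry then gives $|y|^2J_1$ and $(|z|^2-|y|^2)J_2$. Consequently $|z|^2J_j,\ |y|^2J_j\in\mathfrak K$ for $j=1,2$.

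Put $N=zy(J_2-J_1)$. Another direct evaluation gives
$$U:=[zF,y\bar F]=2N+\rho E .$$
This field has weight $e_1+e_2$ and satisfies $U\rho=0$ and $U|z|^2=-\rho zy$. Therefore
$$[\rho J_1,U]=\rho U,\qquad [\,|z|^2(J_2-J_1),U]=\rho N .$$
It follows that $\rho^2E=\rho U-2\rho N\in\mathfrak K$. Repeated brackets with $\rho J_1$ give $\rho^kE\in\mathfrak K$ for all $k\ge2$.

By closedness, $(1-e^{-n\rho^2})E\in\mathfrak K$. As $|E|=O(\sqrt\rho)$, these fields converge locally uniformly to $E$ as $n\to\infty$. So $E\in\mathfrak K$, and by symmetry $F\in\mathfrak K$. Over all pairs of planes, the fields $E,F,\bar E,\bar F$, together with $[E,\bar E]=-J_1-J_2$ and $[F,\bar F]=J_2-J_1$, span $\mathfrak{so}(2m)$.

*Step 2: $\mathfrak L_2\subset\mathfrak K$.* The subspace $\mathfrak K\cap\mathfrak L_2$ contains $Q,Q'$ and is invariant under $\mathfrak{so}(2m)$, hence under $SO(2m)$. Apply (N2).

*Step 3: $\mathfrak L\subset\mathfrak K$.* Fix any coordinate plane, with complex coordinate $z$, and let $w'$ denote the other coordinates. Put $r=z\bar z$ and $J=z\partial_z-\bar z\partial_{\bar z}$. Over all such planes, $\mathfrak L$ is spanned by
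$$V_h=(zh-h_{\bar z})\partial_z-(\bar zh-h_z)\partial_{\bar z},\qquad h\in\mathbb C[z,\bar z,w'].$$
These fields satisfy $[V_h,V_k]=V_{\{h,k\}}$, where
$$\{h,k\}=h_zk_{\bar z}-h_{\bar z}k_z+h\,Jk-k\,Jh .$$
Let $\mathcal H=\{h:V_h\in\mathfrak K\}$. It is stable under conjugation and, by Step 2, contains all linear $h$.

For $g=g(r,w')$ we have $\{g,k\}=(g-\partial_rg)Jk$. Taking $g=w'_j$ and $g=\{z,\bar z\}=1-2r$ repeatedly, we get $zf,\bar zf\in\mathcal H$ for every polynomial $f(r,w')$. Next,
$$\{z,z^nf\}=z^{n+1}(\partial_r+n-1)f .$$
The operator $\partial_r+n-1$ is onto on polynomials. By induction, $z^nf,\bar z^nf\in\mathcal H$ for all $n\ge1$.

Finally, $\{z,\bar zf\}=(\partial_r-2)(rf)$. For a polynomial $g(r,w')$, the equation $(\partial_r-2)(rf)=g$ has the entire solution
$$f=r^{-1}\int_0^re^{2(r-\tau)}g(\tau,w')\,d\tau .$$
Its Taylor polynomials and closedness give $g\in\mathcal H$. Thus $\mathcal H$ contains every polynomial. ∎

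### A.4 Proof of Theorem 3.3

For a group $G$ of diffeomorphisms of $\mathbb R^d$, let $\mathfrak K(G)$ consist of the smooth fields $V$ with the following property: whenever the flow $e^{\tau V}$ is defined on a compact set, it is a uniform limit there of elements of $G$.

**Lemma A.3.** *$\mathfrak K(G)$ is a closed Lie algebra. It contains $V$ if, on each compact set, there are $g_\eta\in G$ with $g_\eta=\mathrm{id}+\eta V+o(\eta)$ uniformly as $\eta\to0$.*

*Proof.* Choose $g_\eta$ for a compact neighborhood of the relevant trajectories. Then $g_{\tau/n}^n$ is an Euler scheme with error $o(1/n)$ per step, so it converges to $e^{\tau V}$ by the discrete Gronwall inequality. This proves the second claim.

Compositions of approximable flows are approximable. If $V,V'\in\mathfrak K(G)$, we may thus approximate $e^{\eta V}e^{\eta V'}$, and the group commutators of their time-$\sqrt{|\eta|}$ flows, to within $\eta^2$. The second claim then gives $V+V',[V,V']\in\mathfrak K(G)$. Closedness follows from Gronwall's inequality, using only the local Lipschitz constant of the limiting field. ∎

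**Lemma A.4.** *If $\mathfrak L\subset\mathfrak K(G)$, every measurable $S$ with $S_\#\gamma=\gamma$ is a limit in $\gamma$-probability of elements of $G$.*

*Proof.* By polynomial approximation in $C^1$ on compact sets, $\mathfrak K(G)$ contains $\delta A$ for every smooth compactly supported antisymmetric $A$. Apply the Gaussian distribution function in each coordinate. This turns $\gamma$ into Lebesgue measure on $(0,1)^d$, and shows that the flows of
$$\partial_jH\,e_i-\partial_iH\,e_j,\qquad H\in C_c^\infty((0,1)^d),$$
are approximable.

Such a flow can exchange two adjacent grid cubes outside a set of arbitrarily small measure. Indeed, their union is a planar rectangle times a cube. Let $g$ be the gauge of a smooth centrally symmetric convex body that nearly fills the rectangle and has the same center. By homogeneity, all nonzero orbits of the Hamiltonian $g^2$ have the same period. By symmetry, the half-period map is the half-turn. Take $H=c\,\chi(g^2)\psi$, where $c$ is the half-period and:

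- $\chi$ is constant near $0$, vanishes on $[1,\infty)$, and has derivative $1$ on most of $[0,1]$;
- $\psi$ is a cutoff in the remaining coordinates that equals $1$ on most of their cube.

Its time-one map is the half-turn outside a small set. Composing these measure-preserving exchanges realizes any permutation of the grid cubes outside a small set.

Now take a dyadic grid of cubes $K_j$ of small diameter. The sets $S^{-1}(K_j)$ have equal volume. Approximate them by a partition into unions of equally many cubes from a finer grid, and permute the fine cubes to send the $j$th union onto $K_j$. Outside a small set, the resulting map and $S$ take values in the same $K_j$. ∎

**Proof of part 1.** Let $\theta_*=\theta_{1/2}$, and let $\mathcal U$ be a disc centered there with diameter less than $\varepsilon/\max_t\sigma_t$. Any polygonal loop in $\mathcal U$ based at $\theta_*$ can be inserted into $\theta_t$ within a short time interval, and parametrized smoothly by stopping at its corners. Multiplying the new curve by $\sigma_t$ gives an $\varepsilon$-perturbation. Let $G_*$ be the group of maps $P_\ell$ of these loops $\ell$.

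Let $c$ be a polygonal curve in $\mathcal U$ from $\theta_*$ to $\theta$. Follow $c$, go around a square of side $\sqrt{|\eta|}$, and return along $c$. Since $[D_a,D_b]=\Omega\cdot\nabla$, a suitable orientation gives the map $\mathrm{id}+\eta P_c^*\Omega_\theta+o(\eta)$. By Lemma A.3,
$$P_c^*\Omega_\theta\in\mathfrak K(G_*).\tag{7}$$

We claim that (7) holds for every polygonal curve starting at $\theta_*$. Put $c^\lambda=\theta_*+\lambda(c-\theta_*)$. The field $V_\lambda=P_{c^\lambda}^*\Omega_{c^\lambda(1)}$ is analytic in $(\lambda,w)$, and lies in $\mathfrak K(G_*)$ for small $\lambda$. A compactly supported vector measure annihilating $\mathfrak K(G_*)$ thus annihilates $V_\lambda$ for small $\lambda$, and hence for all $\lambda$. The Hahn–Banach theorem and closedness give $V_1\in\mathfrak K(G_*)$.

Let $P$ be the map along the segment from $\theta_*$ to $0$, and set $G=PG_*P^{-1}$. Let $P_\theta$ be the map along the segment from $0$ to $\theta$. Applying (7) to the concatenated segments gives
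$$\hat\Omega_\theta:=P_\theta^*\Omega_\theta\in\mathfrak K(G)\qquad\text{for all }\theta\in\mathbb R^2 .$$
The Taylor coefficients of $\hat\Omega_\theta$ at $\theta=0$ are limits of difference quotients, so they also lie in $\mathfrak K(G)$. Because $m_i(0,w)=0$, we have $P_\theta=\mathrm{id}+O(|\theta|^2)$. Lemma A.1 therefore shows that $R,Q,Q'$ are among these coefficients. By Proposition A.2, $\mathfrak L\subset\mathfrak K(G)$.

The perturbed flow maps are $F_1\circ g\circ F_0$ with $g\in G$, where $F_0,F_1$ are fixed diffeomorphisms satisfying $(F_0)_\#p_0=\gamma$ and $(F_1)_\#\gamma=p_1$. Apply Lemma A.4 to $S=F_1^{-1}\circ T\circ F_0^{-1}$. We obtain flow maps converging to $T$ in $p_0$-probability. They all have law $p_1$, so their squared norms are uniformly integrable, and convergence holds in $L^2(p_0)$. ∎

**Proof of part 2.** Let $\mathcal C$ be the manifold of $N$-tuples of distinct points, which is connected because $d\ge2$. Let $D_a,D_b$ act on $\mathbb R^2\times\mathcal C$ by moving all points simultaneously. By the analytic orbit theorem, their orbits are immersed submanifolds whose tangent spaces are spanned by their iterated brackets (Agrachev & Sachkov, 2004, Ch. 5).

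Every orbit meets $\{0\}\times\mathcal C$, and does so transversally. The fields on $\mathbb R^d$ whose action on $\mathcal C$ is tangent to all these intersections form a closed Lie algebra. It contains each $\hat\Omega_\theta$, since $[D_a,D_b]$ is tangent to the orbits and solving (1) preserves them. As above, it therefore contains $\mathfrak L$.

By polynomial interpolation of 1-jets, fields in $\mathfrak L$ take arbitrary values at $N$ distinct points. So every orbit has full dimension, and the brackets span everywhere. The Chow–Rashevskii theorem now joins any two points of the connected manifold $\mathcal U\times\mathcal C$ by finitely many flow segments of $\pm D_a,\pm D_b$ within it.

Take both points over $\theta_*$. For the first, transport the $x^k$ forward to time $1/2$ along $s$. For the second, transport the $y^k$ backward to that time. Inserting the resulting loop gives the required schedule. ∎

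### A.5 Proof of Theorem 3.4

The rotations of $\operatorname{range}(R)$ have Lie algebra $\{RBR:B^\top=-B\}$. Hence (N1) and (N2) each require a matrix, polynomial in $(R,Q,Q')$, to attain its largest possible rank. Taking sums of squared minors gives a polynomial $\Delta$ such that a triple is nondegenerate exactly when $\Delta\ne0$. Nondegeneracy is also preserved when $R,Q,Q'$ are rescaled by nonzero constants. Whenever the triple is analytic in the data, it thus suffices to find one nondegenerate configuration.

**Lemma A.5.** *Fix $R$ with rationally independent $\nu_1,\dots,\nu_m$. Let $\mathcal Q,\mathcal Q'\subset\mathfrak L_2$ be analytic images of connected real-analytic manifolds. Suppose that:*

- *(a) for each weight, some element of $\mathcal Q$ has a nonzero component of that weight;*
- *(b) each of $\mathcal Q,\mathcal Q'$ generates $\mathfrak L_2$ as an $SO(2m)$-module.*

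*Then $(R,Q,Q')$ is nondegenerate for some $Q\in\mathcal Q$ and $Q'\in\mathcal Q'$.*

*Proof.* We first check that each complex irreducible $SO(2m)$-module occurs at most twice in $\mathfrak L_2$. We use standard facts from Fulton & Harris (1991, §19.5 and §25.3). Under $SO(d)$, the space $\mathfrak L_2$ is the sum of $\mathbb C^d$ and the traceless tensors of shape $(2,1)$. The first summand is irreducible, except that it splits into two distinct characters for $d=2$. The second is zero for $d=2$, a sum of two inequivalent irreducibles for $d=4$, and irreducible otherwise. Restricting an irreducible from $SO(d)$ to $SO(d-1)$ creates no multiplicities. So each summand is multiplicity-free under $SO(2m)$.

By complete reducibility, (N2) holds if no nonzero equivariant map from $\mathfrak L_2$ to an irreducible module kills both $Q$ and $Q'$. For each irreducible type that occurs, such maps form a space of dimension at most two. Fix one nonzero map of each type. By (b), none of them vanishes on all of $\mathcal Q$.

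Avoiding finitely many proper analytic subsets, choose $Q\in\mathcal Q$ that is killed by none of the fixed maps and has all weight components nonzero. Then (N1) holds, and within each type the maps killing $Q$ span at most a line. Using (b) again, choose $Q'\in\mathcal Q'$ outside the kernels of these finitely many remaining maps. ∎

**Independent coupling.** Take $\Sigma_1$ diagonal, and $\Sigma_0$ block diagonal with $m$ blocks of size two, followed by a block of size one if $d$ is odd. Choose both positive definite with simple spectrum, and so that $R=[\Sigma_0,\Sigma_1]$ has rationally independent frequencies.

For $n\ge d+2$, the centered $n$-point datasets with a prescribed covariance form a Stiefel manifold of $d$-frames in $\mathbb R^{n-1}$, which is connected. We claim that their third moments span all symmetric 3-tensors.

After whitening, this span is $O(d)$-invariant. Cubic forms split into two inequivalent irreducibles: the harmonic cubics and the multiples of $|x|^2$. It therefore suffices to find a dataset on which one cubic of each kind has nonzero sum. Use as coordinate columns the orthonormal centered vectors
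$$\frac{(1,\dots,1,-j,0,\dots,0)}{\sqrt{j(j+1)}}\qquad(j\text{ ones},\quad j=2,\dots,d+1).$$
Let $x^{(1)}$ be the coordinate with $j=d+1$, and put $c=((d+1)(d+2))^{-1/2}$. Summing over the dataset gives $\sum(x^{(1)})^3=-dc$ and $\sum x^{(1)}(x^{(i)})^2=c$ for $i\ne1$. Thus $x^{(1)}|x|^2$ sums to $-c$, and the harmonic cubic $(x^{(1)})^3-3x^{(1)}(x^{(2)})^2$ sums to $-(d+3)c$. This proves the claim.

It remains to check (a) and (b) for the space of all fields $\delta[\kappa(w),\Sigma]$ with $\kappa$ a symmetric 3-tensor, where $\Sigma$ is either of our two matrices.

*(a)* The tensor
$$t(l,u,v)=u^\top[\kappa(l),\Sigma]v=\kappa(l,u,\Sigma v)-\kappa(l,\Sigma u,v)$$
has zero cyclic sum. Its weight components are therefore nonzero exactly when those of the field are. Each weight is detected by evaluation on some triple $l,u,v$ from the weight basis of $\mathbb C^d$, with $u\ne v$. If this evaluation vanished for every $\kappa$, the symmetric products $u\odot\Sigma v$ and $\Sigma u\odot v$ would be equal. Unique factorization would give $\Sigma u=\lambda u$ and $\Sigma v=\lambda v$, contradicting simplicity of the spectrum.

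*(b)* Let $f_i$ be an orthonormal eigenbasis of $\Sigma$ with eigenvalues $\lambda_i$, where $f_1,\dots,f_{2m}$ span $\mathbb R^{2m}$. Let $\mathcal M$ be the generated module. Taking only $\kappa_{ijj}$ and its permutations nonzero shows that $\langle f_j;f_i,f_j\rangle\in\mathcal M$ for $i\neq j$.

Given three distinct indices, label them $i,j,k$ with $i,j\le2m$, and put
$$B_1=\langle f_k;f_i,f_j\rangle,\qquad B_2=\langle f_i;f_j,f_k\rangle,\qquad B_3=\langle f_j;f_k,f_i\rangle .$$
Then $B_1+B_2+B_3=0$. Rotating $\langle f_i;f_k,f_i\rangle$ by $45^\circ$ in the $(f_i,f_j)$-plane gives $B_3-B_2\in\mathcal M$. So $B_2\equiv B_3\equiv-B_1/2$ modulo $\mathcal M$. Taking only $\kappa_{ijk}$ and its permutations nonzero gives
$$0\equiv(\lambda_i-\lambda_j)B_1+(\lambda_j-\lambda_k)B_2+(\lambda_k-\lambda_i)B_3\equiv\tfrac32(\lambda_i-\lambda_j)B_1 .$$
Hence $B_1,B_2,B_3\in\mathcal M$, and $\mathcal M=\mathfrak L_2$. Lemma A.5 supplies a nondegenerate pair of datasets.

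**Entropic coupling.** The plan has density $f(x_0)g(x_1)e^{\lambda x_0\cdot x_1}$ relative to $q_0\otimes q_1$, where $\lambda>0$ is fixed by the regularization. By the implicit function theorem, its weights are analytic in $\lambda$ and the data.

Take the centered datasets just constructed. The matrix of products $x_0\cdot x_1$ has zero row and column means, so the density is $1+\lambda\,x_0\cdot x_1+O(\lambda^2)$. Substitution shows that the triple (4) equals $-\lambda$ times the triple (5), up to $O(\lambda^2)$. It is therefore nondegenerate for small $\lambda$. Scaling both datasets by $\eta$ replaces $\lambda$ by $\eta^2\lambda$ and rescales the triple. This gives an example for every regularization.

**Optimal coupling.** For almost every pair of datasets, the plan is unique and given by a permutation. There are finitely many permutations, so it suffices to show that $\Delta$ is a nonzero polynomial in $n$ paired points. The example need not itself be optimally paired.

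Use the following $2m+12$ pairs, padded with copies of $(0,0)$:
$$\pm(e_{2j-1},\nu_je_{2j})\quad(j\le m),\qquad(\pm cu,cv),\qquad(cu',\pm cv'),$$
where $c$ runs through the list $1,1,-2$ and the $\nu_j$ are rationally independent. The data are centered. Only the first group contributes to $R$, and (4) gives
$$Q=-\tfrac{12}n\langle u;u,v\rangle,\qquad Q'=-\tfrac{12}n\langle v';u',v'\rangle .$$
As $u,v,u',v'$ vary over $\mathbb R^d$, each family spans $\mathfrak L_2$. Indeed, a tensor with zero cyclic sum that annihilates either family is alternating, hence zero. Lemma A.5 applies. ∎

### A.6 Proof of Proposition 3.5

Let $w_t$ solve (1), and put $v_t=P_{\theta_t}^{-1}(w_t)$, with the radial maps $P_\theta$ of §A.4. Applying (3) to the family of radial segments gives
$$\dot v_t=\dot\varphi_t\int_0^{r_t}r\,\hat\Omega_{r(\cos\varphi_t,\sin\varphi_t)}(v_t)\,dr .$$
For compactly supported $\pi$ and $|\theta|\le L$, the fields $m_i$ and their spatial derivatives are bounded. So are $P_\theta-\mathrm{id}$ and $(DP_\theta)^{-1}$. By §A.1, $\Omega_\theta$ grows at most linearly. The integral above is thus a field of linear growth that is Lipschitz on each ball, uniformly in $(r_t,\varphi_t)$.

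Since $\int|\dot\varphi|\le L$, Gronwall's inequality makes the flow maps uniformly bounded and uniformly Lipschitz on each ball. By the Arzelà–Ascoli theorem and their common law $p_1$, they are relatively compact in $L^2(p_0)$.

The set of all transport maps is not relatively compact. To see this, compose one transport map with the iterates of a mixing transformation of $p_0$. The resulting sequence converges weakly to a constant and has fixed positive variance, so no subsequence converges in $L^2(p_0)$. ∎
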